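# Minimal Families of Trajectories for Interval Reachability of Continuous-Time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two trajectories bound the reachable set of a monotone system. Tight decomposition functions extend this principle to all Lipschitz systems, but the resulting bounds can be exponentially conservative. We determine how large a family of true trajectories is needed to avoid this loss, for two standard classes of time-varying vector fields.

First, let the Jacobian range over a compact subset of an open convex set of matrices. We attach an index $k$ to the open set and construct a $k$-dimensional system that encloses reachable sets under additive disturbances by hyperrectangles in fixed linear coordinates. At every horizon, the loss is no greater than that of multiplying the uncertainty by one constant. Without disturbances, a $(k-1)$-sphere of trajectories suffices, and this dimension is optimal for the class. In particular, finitely many trajectories suffice exactly when the class is monotone with respect to some cone.

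Second, let the Jacobian have a given strongly connected sign pattern. We find the smallest closed subset of an initial hyperrectangle that yields the exact interval hull for every such undisturbed system. Its dimension is always $0$, $1$, $n-2$ or $n-1$. For negative feedback loops of any length, it is a polygon with $2n$ edges.

## I. Introduction

Monotone systems preserve a partial order on their states [2], [3]. The trajectories from two opposite corners of a hyperrectangle therefore enclose all the others, in any dimension and over any horizon. This fact underlies reachability tools [4] and methods that certify safety directly from trajectories [5].

The difficulty is to retain this economy without monotonicity. Abate, Dutreix and Coogan [1] show that every Lipschitz system is mixed-monotone, and they construct the decomposition function whose embedding system gives the smallest bounds. They also point out two limitations: these bounds are generally not the interval hull of the reachable set, and the cost of evaluating the function can be exponential in the dimension. Conservatism can be reduced with redundant states [6] or evolving shapes [7]. At the other extreme, Lew, Bonalli and Pavone [8] recover convex hulls of reachable sets exactly, under smoothness and curvature assumptions, from an $(n-1)$-sphere of extremal trajectories. This leaves open what lies between two trajectories and a sphere of full dimension, and whether monotonicity is necessary for the former.

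In this paper, we answer both questions for time-varying systems described by an open convex bound on the Jacobian. The answer is governed by an index $k\in\{1,\dots,n\}$ of the bound.

- For each compact subset of the bound, a $k$-dimensional reduced system encloses reachable sets under additive disturbances. In fixed linear coordinates, the enclosure lies inside the true interval hull for a constant multiple of the uncertainty, at all horizons. Without disturbances, a $(k-1)$-sphere of initial states suffices (Theorem 1).
- For a suitable compact subset, every compact set of initial states of lower dimension can miss the size of the reachable set by an exponentially growing factor (Theorem 2).

We then turn to exact interval hulls. For every strongly connected signed interaction graph, we identify the part of the initial hyperrectangle that is necessary and sufficient for all undisturbed time-varying systems with that graph (Theorem 3). Negative feedback loops need only a closed curve. When a chain is closed by one-way negative feedback and disturbed at the feedback junction, we also bound the number of switches of the worst-case disturbance (Theorem 4).

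The structures we use come from the study of asymptotic behavior. Cones of rank $k$ [9], dominance [10] and inertial manifolds [11] explain why certain systems have low-dimensional limit sets; see also [12]. Our index is a variant of the domination studied in [13]. The graph property in Theorem 1 is the usual consequence of a cone condition, and Lemma 2 adapts ideas from [14], [15]. The sign structure of cyclic systems is due to [16], [17]. Weiss and Margaliot [18] show that preserving a bound on the number of sign variations leads to cooperative, cyclic or competitive sign patterns. To our knowledge, the reachability bounds below and their converses are new.

## II. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $B(x,r)$ for a closed ball, and $e_1,\dots,e_n$ for the standard basis. The componentwise order is $\preceq$, and $[x,y]$ is the hyperrectangle with endpoints $x\preceq y$. The smallest closed hyperrectangle containing a bounded set $S$ is its *interval hull*, $\operatorname{hull}(S)$. Hausdorff measure of dimension $d$ is $\mathcal H^d$.

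A cone is *proper* if it is closed, convex and pointed and has nonempty interior. A matrix is *monomial* if each row and each column has exactly one nonzero entry.

## III. Preliminaries

Consider
$$\dot x=F(t,x)+w(t),\qquad x\in\mathbb R^n,\quad n\ge 2, \tag{1}$$
where $w$ is piecewise continuous with values in a compact set $\mathcal W$. We assume that $F$ and $D_xF$ are jointly continuous, except for jumps at a discrete set of times. The *undisturbed* system has $w=0$. Its flow from time $s$ to time $t$ is $\Phi_{t,s}$, and $\Phi_t:=\Phi_{t,0}$. The set of states reached by (1) at time $T$ from $\mathcal X_0$ is $R(T;\mathcal X_0,\mathcal W)$.

For a set of matrices $\mathcal A$, let $\mathcal F(\mathcal A)$ be the class of such $F$ whose Jacobian stays in a compact subset of $\mathcal A$. Let $\mathcal S(\mathcal A)$ be the set of transition matrices of $\dot v=A(t)v$ over intervals $[0,T]$, $T\geq0$, where $A$ is piecewise continuous with values in a compact subset of $\mathcal A$. This set contains $I$ and is closed under products.

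Suppose $\mathcal A$ is convex and $F\in\mathcal F(\mathcal A)$. If $y$ solves (1) and $z$ solves the undisturbed system, then $e=y-z$ satisfies
$$\dot e=A(t)e+w,\qquad A(t)=\int_0^1D_xF(t,z+\lambda e)\,d\lambda\in\mathcal A. \tag{2}$$

For comparison, we recall the construction of [1] for an undisturbed time-invariant system. The embedding system of the tight decomposition function is
$$\dot{\underline x}_i=\min_{y\in[\underline x,\overline x],\ y_i=\underline x_i}F_i(y),\qquad
\dot{\overline x}_i=\max_{y\in[\underline x,\overline x],\ y_i=\overline x_i}F_i(y), \tag{3}$$
and $[\underline x(T),\overline x(T)]$ contains the reachable set from $[\underline x(0),\overline x(0)]$. The two corners are generally not trajectories of the original system, and they can separate much faster than true trajectories do. The next definition makes a weak demand on a family of true trajectories.

**Definition 1 (Bounding Set).** A compact set $\Gamma\subset\mathbb R^n$ is a *bounding set* for $\mathcal X_0$ and a set of matrices $\mathcal J$ if there is a constant $c$ such that
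$$\operatorname{diam}\Phi_T(\mathcal X_0)\le c\operatorname{diam}\Phi_T(\Gamma)$$
for all $F\in\mathcal F(\mathcal J)$ and all $T\ge0$.

## IV. Minimal Families of Trajectories under Jacobian Bounds

In this section, we find the least dimension of a bounding set and give a corresponding enclosure in the presence of disturbances. Throughout, $\mathcal A\subset\mathbb R^{n\times n}$ is nonempty, open and convex.

**Definition 2 (Index).** A pair $(U,V)$ of complementary subspaces with $U\neq\{0\}$ *splits* $\mathcal A$ if $\Psi U\cap V=\{0\}$ for all $\Psi\in\mathcal S(\mathcal A)$. The *index* of $\mathcal A$ is the least value of $\dim U$ among such pairs.

The pair $(\mathbb R^n,\{0\})$ always splits, so the index is at most $n$. Smaller values can be certified by the matrix inequality of [10].

**Special Case 1.** Suppose a nonsingular symmetric matrix $X$ with $k\geq1$ positive eigenvalues and a scalar $\lambda$ make
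$$(A-\lambda I)^\top X+X(A-\lambda I)$$
positive semidefinite for all $A\in\mathcal A$. Then $e^{-2\lambda t}v^\top Xv$ is nondecreasing along $\dot v=A(t)v$. The positive and negative spectral subspaces of $X$ therefore split $\mathcal A$, and the index is at most $k$.

For a splitting pair, let $\pi$ be the projection onto $U$ along $V$. We first show that splitting survives small jumps.

**Lemma 1.** *Let $(U,V)$ split $\mathcal A$, and let $\mathcal K\subset\mathcal A$ be compact. There is $\theta\in(0,1)$ such that*
$$Q_2\Psi_2Q_1\Psi_1u\notin V$$
*whenever $u\in U\setminus\{0\}$, $\Psi_1,\Psi_2\in\mathcal S(\mathcal K)$, and $\|Q_i-I\|\le\theta$ for $i=1,2$.*

*Proof.* Put $Y=Q_2Q_1\pi+I-\pi$, $N_1=Y^{-1}Q_2Q_1$ and $N_2=Y^{-1}Q_2$. For small $\theta$, these matrices are so close to $I$ that $N_i\mathcal KN_i^{-1}\subset\mathcal A$. Hence
$$\Psi:=(N_2\Psi_2N_2^{-1})(N_1\Psi_1N_1^{-1})\in\mathcal S(\mathcal A),$$
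and $\Psi u\notin V$. Since $N_1u=u$ and $N_2^{-1}N_1=Q_1$, we have $Y\Psi u=Q_2\Psi_2Q_1\Psi_1u$. The claim follows from $YV=V$. ∎

For a given center $x_0$, abbreviate $R_T(r,\rho):=R(T;B(x_0,r),B(0,\rho))$.

**Theorem 1.** *Let $(U,V)$ split $\mathcal A$ with $\dim U=k$, and let $\mathcal J\subset\mathcal A$ be compact and convex. There are $\kappa\ge1$ and an invertible matrix $P$ such that the following hold for all $F\in\mathcal F(\mathcal J)$, all $x_0$, and all $r,\rho,T\ge0$.*

1. *For each $t\geq0$, $\pi$ maps $M_t:=\Phi_t(x_0+U)$ bijectively onto $U$. Its inverse $m_t$ is $C^1$ and $\kappa$-Lipschitz.*

2. *Let $Z_T$ be the set of points $m_T(u(T))$, where $u$ solves the $k$-dimensional system*
$$\dot u=\pi F(t,m_t(u))+v(t),\qquad u,v\in U, \tag{4}$$
*with $|u(0)-\pi x_0|\le\kappa r$ and piecewise continuous $v$ satisfying $|v|\le\kappa\rho$. Then*
$$\operatorname{hull}\big(PR_T(r,\rho)\big)\subseteq\operatorname{hull}(PZ_T)\subseteq\operatorname{hull}\big(PR_T(\kappa r,\kappa^2\rho)\big). \tag{5}$$

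3. *If $\rho=0$, then $\operatorname{hull}(PZ_T)=\operatorname{hull}(P\Phi_T(\Gamma))$, where $\Gamma$ is the sphere of radius $\kappa r$ about $x_0$ in $x_0+U$.*

*Proof.* Let $L=\max_{A\in\mathcal J}\|A\|$. Choose $\eta>0$ such that $\mathcal K:=\{A+E: A\in\mathcal J,\ \|E\|\le\eta\}\subset\mathcal A$, and take $\theta$ from Lemma 1.

*Step 1: coordinates.* Let $\ell_0\neq0$ be a row vector that vanishes on $V$. The vectors $\ell_0Q$ with $\|Q-I\|\le\theta$ fill a ball. Choose $n$ independent ones as the rows of $P$.

Fix any $Q$ with $\|Q-I\|\le\theta$. The row $\ell=\ell_0Q$ vanishes on $V':=Q^{-1}V$. Define
$$C=\bigcup_{\Psi\in\mathcal S(\mathcal K)}\Psi U,\qquad D=\bigcup_{\Psi\in\mathcal S(\mathcal K)}\Psi^{-1}V'.$$
We claim that
$$\theta|a|\le|a-b|\qquad\text{for all } a\in C,\ b\in D. \tag{6}$$
Otherwise $a\ne0$, and $Q_1=I+(b-a)a^\top/|a|^2$ is within $\theta$ of $I$ and maps $a$ to $b$. This contradicts Lemma 1 with $Q_2=Q$.

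In particular, $U$ and $V'$ are complementary. Let $\pi'$ project onto $U$ along $V'$. Since $U\subset C$ and $V'\subset D$, (6) gives
$$\|\pi'\|\le1/\theta,\qquad |a|\le|\pi'a|/\theta\quad\text{for } a\in C. \tag{7}$$
Taking $Q=I$ gives the same bounds for $\pi$.

*Step 2: the sets $M_t$ are graphs.* By (2), differences of points of $M_t$ lie in $C$. Tangent vectors to $M_t$ also lie in $C$, by the variational equation. Thus the $C^1$ map $a\mapsto\pi'\Phi_t(x_0+a)$ from $U$ to $U$ multiplies distances by at least $\theta e^{-Lt}$. It is injective, has nonsingular derivative, and has an image that is open and closed. It is therefore a diffeomorphism. By (7), the inverse $m_t'$ of $\pi'|_{M_t}$ is $1/\theta$-Lipschitz. The case $Q=I$ proves statement 1 for any $\kappa\geq1/\theta$.

*Step 3: tracking a disturbed trajectory.* Let $y$ solve (1) with $|y(0)-x_0|\le r$ and $|w|\le\rho$. We construct a curve $z(t)\in M_t$ backward in time from
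$$z(T)=m_T'(\pi'y(T)).$$
Then $y(T)-z(T)\in V'\subset D$, so $\ell z(T)=\ell y(T)$.

If $T>0$, divide $[0,T]$ into $\lceil T\rceil$ intervals of equal length $h\le1$. Let $[s,s+h]$ be one of them, and suppose $y(s+h)-z(s+h)\in D$. Let $\hat z$ be the undisturbed trajectory through $z(s+h)$, and put $e=y-\hat z$. There are two cases.

Suppose first that $|e|\ge\rho/\eta$ on the whole interval. Then (2) has the form $\dot e=\tilde A(t)e$ with $\tilde A(t)\in\mathcal K$. Indeed, take $\tilde A=A$ if $\rho=0$, and $\tilde A=A+we^\top/|e|^2$ otherwise. Hence $e(s)\in D$, and we set $z=\hat z$ on the interval.

Suppose instead that $|e|<\rho/\eta$ somewhere on the interval. By Grönwall's inequality, $|e|\le c_1\rho$ on all of it, where $c_1=e^L(1+1/\eta)$. We claim that
$$|\pi'e(s)|\le c_2h\rho,\qquad c_2:=\big((L+2)c_1+1\big)/\theta.$$
If $T>1$, this follows from $h>1/2$. If $T\le1$, there is only one interval, and it follows from $\pi'e(T)=0$ and $|\dot e|\le(Lc_1+1)\rho$.

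In this second case, let $\xi$ move at constant speed along the segment from $\xi(s)=\pi'y(s)$ to $\xi(s+h)=\pi'\hat z(s)$, and set
$$z(t)=\Phi_{t,s}\big(m_s'(\xi(t))\big).$$
This curve stays in $M_t$, has the prescribed value at $s+h$, and satisfies $y(s)-z(s)\in V'\subset D$.

In both cases the induction continues, and
$$|\dot z-F(t,z)|\le e^Lc_2\rho/\theta. \tag{8}$$
At time $0$ we have $z(0)-x_0\in U\subset C$ and $z(0)-y(0)\in D$. Thus (6) gives $|z(0)-x_0|\le r/\theta$.

*Step 4: the inclusions.* Put $\kappa=e^Lc_2/\theta^2$, so that $\kappa\ge1/\theta$. By (7) and (8), $u=\pi z$ is an admissible solution of (4). Hence $z(T)\in Z_T$. Applying this to each row $\ell$ of $P$ proves the first inclusion in (5).

Conversely, let $u$ be an admissible solution of (4), and put $z(t)=m_t(u(t))$. By the implicit function theorem, $z(t)=\Phi_t(x_0+a(t))$ with $a$ piecewise $C^1$. So $d:=\dot z-F(t,z)=D\Phi_t\,\dot a$ lies in $C$ and satisfies $\pi d=v$. By (7), $|d|\le\kappa^2\rho$. Also $z(0)-x_0=u(0)-\pi x_0$. Therefore $Z_T\subseteq R_T(\kappa r,\kappa^2\rho)$, which proves statement 2.

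Finally, if $\rho=0$, then $Z_T$ is the image under $\Phi_T$ of the ball in $x_0+U$ bounded by $\Gamma$. By (7), $(D\Phi_T)U$ is complementary to $V'$, so $\ell\Phi_T$ has no critical point on $x_0+U$. Its extremes over the ball are thus attained on $\Gamma$. This proves statement 3. ∎

The construction evaluates $F$ only on the $k$-dimensional sets $M_t$, and neither $\kappa$ nor $P$ depends on the horizon. No stability is assumed, not even transverse to $M_t$. For linear $F$, (5) bounds the overestimation of every width by $\kappa^2$ for all time. Statement 3 shows that a $(k-1)$-sphere is a bounding set for $B(x_0,r)$, with $c=\sqrt n\,\|P\|\|P^{-1}\|$.

We now show that this dimension cannot be lowered when $k$ is the index. The key is a single transition matrix that treats its $k$ leading directions alike.

**Lemma 2.** *If $\mathcal A$ has index $k$, then some element of $\mathcal S(\mathcal A)$, taken over a positive time, is similar to*
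$$\operatorname{diag}(\mu I_k,\mu_{k+1},\dots,\mu_n),\qquad 0<\mu_j<\mu. \tag{9}$$

*Proof.* Let $\mathcal S^+$ be the semigroup of transition matrices over positive times. It is open. Indeed, if $\Psi(t)$ is generated by $A(t)$ on $[0,T]$, then $e^{tE}\Psi(t)$ is generated by $E+e^{tE}A(t)e^{-tE}$, which lies in $\mathcal A$ for all small $E$.

By openness, $\mathcal S^+$ contains a matrix with distinct eigenvalues whose arguments are rational multiples of a full turn. A power of this matrix is real diagonalizable with positive eigenvalues. After a further perturbation and a change of basis, we may assume that $\mathcal S^+$ contains
$$H=\operatorname{diag}(h_1,\dots,h_n),\qquad h_1>\dots>h_n>0.$$

Fix $1\le j<k$. The spans of $e_1,\dots,e_j$ and of $e_{j+1},\dots,e_n$ do not split $\mathcal A$. So some $\Psi\in\mathcal S^+$ has vanishing $j$th leading principal minor.

We may assume that its other leading principal minors are nonzero. To see this, parametrize all matrices with vanishing $j$th minor by writing the leading block as a $j\times(j-1)$ matrix times a $(j-1)\times j$ matrix. Each other leading minor is a polynomial in the parameters. It is not identically zero, as the permutation matrix exchanging $j$ and $j+1$ shows. An arbitrarily small change of the parameters therefore makes all of them nonzero.

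By the Bruhat decomposition, $\Psi=B_-\Pi B_+$, with $B_-$ unit lower triangular, $B_+$ unit upper triangular and $\Pi$ monomial. The matrices $\Pi$ and $\Psi$ have the same leading principal minors. Hence the permutation underlying $\Pi$ is the transposition $(j\ \ j+1)$. As $N\to\infty$,
$$X_N:=H^NB_-H^{-N}\to I,\qquad Y_N:=H^{-N}B_+H^N\to I.$$
For large $N$, openness at $H$ gives
$$H^{N+1}\Pi H^{N+1}=(HX_N^{-1})(H^N\Psi H^N)(Y_N^{-1}H)\in\mathcal S^+.$$

Multiplying these monomial matrices over $j=1,\dots,k-1$ gives a monomial $\Pi_*\in\mathcal S^+$ that permutes the first $k$ axes cyclically and fixes the others. (If $k=1$, take $\Pi_*=H$.) The matrix $(\Pi_*H^N)^{2k}\in\mathcal S^+$ is diagonal. Its first $k$ entries all equal $c(h_1\cdots h_k)^{2N}$, and for $j>k$ its $j$th entry is $c_jh_j^{2kN}$. Here $c,c_j>0$ do not depend on $N$. For large $N$, this matrix has the form (9). ∎

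**Theorem 2.** *Let $\mathcal A$ have index $k\ge2$. There are a compact convex set $\mathcal J\subset\mathcal A$, a rate $\gamma>0$, and a periodic linear field $F^0\in\mathcal F(\mathcal J)$ with transition matrix $\Psi(t)$, with the following property.*

*Let $\Gamma$ be compact with $\mathcal H^{k-1}(\Gamma)=0$, and let $\mathcal X_0$ have nonempty interior. Then some $F\in\mathcal F(\mathcal J)$ has the same undisturbed trajectories from $\Gamma$ as $F^0$, while its flow satisfies*
$$\operatorname{diam}\Phi_T(\mathcal X_0)\ge c\,e^{\gamma T}\|\Psi(T)\|\qquad\text{for all }T\ge0, \tag{10}$$
*for some $c>0$. In particular, $\Gamma$ is not a bounding set for $\mathcal X_0$ and $\mathcal J$.*

*Proof.* The statement is unaffected by a linear change of coordinates. By Lemma 2, we may choose a $\tau$-periodic $A(t)$, with values in a compact subset of $\mathcal A$, such that $\Psi(\tau)$ equals (9). Put $F^0=A(t)x$.

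Write $\Psi(t)=Q(t)e^{t\Lambda}$, where $\Lambda=\tau^{-1}\log\Psi(\tau)$ is diagonal and $Q$ is continuous, periodic and invertible. Let $\beta=\tau^{-1}\log\mu$, and let $E$ consist of the first $k$ columns of $I$. Then
$$\Psi(t)E=e^{\beta t}Q(t)E,\qquad E^\top\Psi(t)^{-1}=e^{-\beta t}E^\top Q(t)^{-1}, \tag{11}$$
and $\|\Psi(t)\|\le e^{\beta t}\max\|Q\|$.

For smooth $\varphi:\mathbb R^k\to\mathbb R^k$, define
$$F(t,x)=A(t)x+\Psi(t)E\,\varphi\big(E^\top\Psi(t)^{-1}x\big).$$
By (11), $D_xF=A+QE\,D\varphi\,E^\top Q^{-1}$. We can therefore fix $\gamma>0$ and a compact convex $\mathcal J\subset\mathcal A$ such that $F\in\mathcal F(\mathcal J)$ whenever $\|D\varphi\|\le2\gamma$. In the coordinates $\Psi(t)^{-1}x$, the first $k$ components obey $\dot a=\varphi(a)$ and the others are constant.

The set $\Gamma'=E^\top\Gamma$ is compact and $\mathcal H^{k-1}$-null. Choose an interior point $x^0$ of $\mathcal X_0$ with $a^0:=E^\top x^0\notin\Gamma'$. Radial projection from $a^0$ onto the unit sphere is Lipschitz on $\Gamma'$, so its image is $\mathcal H^{k-1}$-null. Hence some ray $\{a^0+\lambda\nu:\lambda\ge0\}$ with $|\nu|=1$ misses $\Gamma'$.

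Choose $b>1$ with $\Gamma'\subset B(a^0,b-1)$. There is a smooth $2$-Lipschitz function $d$ that vanishes on $\Gamma'$, is positive on the ray, and equals $|a-a^0|-b$ for large $|a|$. To obtain it, smooth $\max\{0,|a-a^0|-b\}$ near radius $b$ and add a small bump along the initial part of the ray.

Take $\varphi(a)=\gamma d(a)\nu$. The trajectories from $\Gamma$ are then those of $F^0$. The ray is invariant, and along it $\lambda$ increases until it obeys $\dot\lambda=\gamma(\lambda-b)$. Two distinct solutions on the ray thus remain at distance at least a constant times $e^{\gamma t}$. Apply this to $x^0$ and $x^0+\varepsilon E\nu\in\mathcal X_0$, and use (11), to obtain (10).

The last assertion follows from $\operatorname{diam}\Phi_T(\Gamma)\le\|\Psi(T)\|\operatorname{diam}\Gamma$. ∎

Theorem 2 does not depend on how the trajectories are processed. A valid enclosure computed only from $\mathcal J$, $\mathcal X_0$ and the trajectories of $F^0$ from $\Gamma$ must also contain the reachable set of $F$. For bounded $\mathcal X_0$, it is therefore exponentially conservative for $F^0$.

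The case $k=1$ gives a converse to the comparison principle for monotone systems.

**Corollary 1.** *Let $\mathcal X_0$ be compact with nonempty interior. The following are equivalent.*

1. *Every compact convex $\mathcal J\subset\mathcal A$ admits a finite bounding set for $\mathcal X_0$.*
2. *$\mathcal A$ has index $1$.*
3. *All undisturbed systems in $\mathcal F(\mathcal A)$ are monotone with respect to one proper cone.*

*Proof.* Theorems 1 and 2 show that statements 1 and 2 are equivalent.

Suppose $(\mathbb Ru,\ker\ell)$ splits $\mathcal A$, with $\ell u>0$. By continuity in time, $\ell\Psi u>0$ for all $\Psi\in\mathcal S(\mathcal A)$. The closed convex cone generated by $\mathcal S(\mathcal A)u$ is invariant under $\mathcal S(\mathcal A)$, and it has nonempty interior because $\mathcal S^+$ is open. If it contains both $v$ and $-v$, then $\ell\Psi v=0$ on the open set $\mathcal S^+$, so $v=0$. The cone is thus proper, and (2) gives statement 3.

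Conversely, under statement 3, every transition matrix maps the interior of the cone into itself. Take $u$ in that interior and $\ell$ positive on it. Then $(\mathbb Ru,\ker\ell)$ splits $\mathcal A$. ∎

## V. Exact Interval Hulls from Sign Patterns

We next consider systems for which only the signs of the interactions are known. Here the bounds are exact and are given in the original coordinates. Let $\mathcal X_0=[\underline x,\overline x]$ have nonempty interior.

A *signed graph* $G$ on $\{1,\dots,n\}$ is a set of edges $(j\to i,\sigma)$ with $i\ne j$ and $\sigma=\pm1$. Let $\mathcal A_G$ consist of all sums of a diagonal matrix and a nonnegative combination of the matrices $\sigma e_ie_j^\top$ over the edges. An interaction of indefinite sign is represented by two edges. We assume that $G$ is strongly connected.

A *link* is an edge with its direction forgotten, and edges with the same endpoints and sign give the same link. A *pattern* $s\in\{\pm1\}^n$ *satisfies* an edge or link if $s_is_j=\sigma$, and *violates* it otherwise. We identify $s$ with the vertex of $\mathcal X_0$ whose $j$th entry is $\overline x_j$ exactly when $s_j=1$.

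**Definition 3.** Define the set of patterns $\mathcal P$ by the first row below that applies to $G$. Let $\Sigma_G$ be the union of the proper faces of $\mathcal X_0$ whose vertices all lie in $\mathcal P$.

| Type | Condition on $G$ | $\mathcal P$ | $\dim\Sigma_G$ |
|---|---|---|---|
| Cooperative | Some pattern satisfies every link | The two such patterns | $0$ |
| Negative ring | $n\ge3$, and the links form one cycle through all nodes, with negative sign product | The $2n$ patterns violating exactly one link | $1$ |
| Competitive | Some pattern violates every link | All but the two such patterns | $n-2$ |
| General | None of the above | All patterns | $n-1$ |

For a negative ring, flipping an endpoint of the violated link moves the violation to the adjacent link. So $\Sigma_G$ is a closed polygon with $2n$ edges. For the general type, $\Sigma_G$ is the whole boundary of $\mathcal X_0$.

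Let $K$ be the union of the closed orthants whose patterns lie in $\mathcal P$. A *shear* is a matrix $I+c\sigma e_ie_j^\top$, where $(j\to i,\sigma)$ is an edge and $c\ge0$. Its transpose replaces $p_j$ by $p_j+c\sigma p_i$. The next lemma is essentially known [2], [17], [18], and we include a short proof.

**Lemma 3.** *If $\Psi\in\mathcal S(\mathcal A_G)$, then $\Psi^\top$ maps $\operatorname{int}K$ into itself.*

*Proof.* Since $\Psi$ is invertible, it suffices to show that $\Psi^\top K\subseteq K$. By the Lie product formula, $\Psi$ is a limit of products of shears and positive diagonal matrices. The latter preserve every orthant.

Consider a transposed shear acting on the closed orthant of $s\in\mathcal P$. If $s$ satisfies the edge, the orthant is preserved. Otherwise the image lies in the union of this orthant and the one with $s_j$ flipped. The flipped pattern satisfies the edge and belongs to $\mathcal P$ in each row of Definition 3. ∎

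The converse is that every pattern in $\mathcal P$ occurs. Its proof uses coalescing tokens, as in the duality for the voter model [19].

**Lemma 4.** *For every $s\in\mathcal P$, there are $\ell\in\{\pm e_1,\dots,\pm e_n\}$ and a product $\Psi$ of shears such that $p=\Psi^\top\ell$ satisfies $s_jp_j>0$ for all $j$.*

*Proof.* A *configuration* places signed tokens on distinct nodes. A vector *fits* it if, at each occupied node, its entry is nonzero and has the sign of the token. A token may move along an edge $(j\to i,\sigma)$, its sign being multiplied by $\sigma$, in two situations:

- a *slide*, if $i$ is empty;
- a *merge*, if $i$ carries a token of the resulting sign, in which case the two become one.

If $p$ fits the configuration after such a move, then $p+c\sigma p_ie_j$ fits the configuration before it, for large $c$. One of the vectors $\pm e_i$ fits any single token. It therefore suffices to reduce the full configuration $s$ to one token.

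For the cooperative type, merge along a spanning tree directed toward its root. For a negative ring, strong connectivity provides a directed cycle through all nodes. Delete its violated edge and merge along the remaining path.

For the other two types, $s$ satisfies some edge, so one merge is possible. From then on there is an empty node.

Every slide can be undone by further slides. To see this, take a simple directed cycle containing the edge used. Starting with the given slide and working backward around the cycle, advance each token on the cycle by one step. Repeat such rounds until every token has gone around twice. All positions and signs are then restored.

Consequently, tokens may slide along links in either direction. Since the links form a connected graph, the tokens can be brought to any set of nodes of the right size: fill or empty a leaf of a spanning tree, and use induction.

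Suppose $q$ tokens remain, where $2\le q\le n-1$. We show that some link can be made to join two tokens that satisfy it, which permits another merge.

If two nodes are joined by links of both signs, occupy both nodes. One of the two links is satisfied.

Otherwise the links form a simple connected graph. It contains a cycle of negative sign because $G$ is not cooperative [20], and it is not itself a cycle because $G$ is not a negative ring.

- If $q\ge3$, choose a node of degree at least three. Leave it empty and occupy three of its neighbors. Two of these tokens would reach it with the same sign. Slide one of them in, so that its link to the other is satisfied.
- If $q=2$, choose a shortest negative cycle. It has no chord, so it omits some node. Hence a link joins a node on the cycle to a node off it. Occupy both ends. If the link is violated, slide the first token once around the cycle, which reverses its sign.

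Induction on $q$ finishes the proof. ∎

**Theorem 3.** *Let $G$ be strongly connected, let $T>0$, and let $\Gamma\subseteq\mathcal X_0$ be nonempty and closed. Then*
$$\operatorname{hull}\Phi_T(\Gamma)=\operatorname{hull}\Phi_T(\mathcal X_0)\qquad\text{for all }F\in\mathcal F(\mathcal A_G)$$
*if and only if $\Sigma_G\subseteq\Gamma$.*

*Proof.* We begin with sufficiency. Take a nonzero $\ell\in\operatorname{int}K$, and let $y$ maximize $\ell^\top\Phi_T$ over $\mathcal X_0$. The gradient $p=D\Phi_T(y)^\top\ell$ is nonzero, so the smallest face containing $y$ is proper. By first-order optimality, each vertex $s$ of that face satisfies $s_jp_j\ge0$ for all $j$. By Lemma 3, $p\in\operatorname{int}K$. The open orthant of $s$ therefore meets $K$, so $s\in\mathcal P$. Thus $y\in\Sigma_G$.

The maxima of $\ell^\top\Phi_T$ over $\Sigma_G$ and over $\mathcal X_0$ hence agree, and by continuity they agree for all $\ell\in K$. Since $\mathcal P=-\mathcal P$, this includes every $\pm e_i$.

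For necessity, fix $y\in\Sigma_G$. We construct a system for which one bound of the interval hull is attained only from $y$.

Let $J=\{j:\underline x_j<y_j<\overline x_j\}$, whose complement is nonempty. For each $j\in J$, choose the first edge $(j\to i(j),\sigma_j)$ of a shortest directed path from $j$ to that complement. Define a pattern $s$ outside $J$ by the position of $y$. On $J$, put $s_j=-\sigma_js_{i(j)}$, proceeding in order of increasing distance. Then $s$ is a vertex of the smallest face containing $y$, so $s\in\mathcal P$. Take $\ell$, $\Psi$ and $p$ from Lemma 4.

For $j\in J$, define the smooth increasing Lipschitz function
$$\varphi_j(\xi)=\frac{|p_j|}{|p_{i(j)}|}\Big(\xi+s_j\sqrt{1+(\xi-y_j)^2}\Big).$$
Apply the maps $x\mapsto x+\sigma_j\varphi_j(x_j)e_{i(j)}$ in order of increasing distance. Each $x_j$ is read before it is changed, so their composition is
$$\Theta(x)=x+\sum_{j\in J}\sigma_j\varphi_j(x_j)e_{i(j)}.$$
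Each of these maps, and each shear, is the time-one map of a field $\sigma\varphi(x_j)e_i$ in $\mathcal F(\mathcal A_G)$. Running these fields in succession and rescaling time gives $F\in\mathcal F(\mathcal A_G)$ with $\Phi_T=\Psi\circ\Theta$. Since $\sigma_jp_{i(j)}=-s_j|p_{i(j)}|$,
$$\ell^\top\Phi_T(x)=\sum_{j\notin J}p_jx_j-\sum_{j\in J}|p_j|\sqrt{1+(x_j-y_j)^2}.$$
The unique maximizer over $\mathcal X_0$ is $y$. As $\Gamma$ is compact, equality of the hulls forces $y\in\Gamma$. ∎

**Remark 1.** Theorem 3 also gives an exact test for the under-approximations considered in [1], in the undisturbed case. A hyperrectangle $\mathcal Y$ with nonempty interior lies in $\Phi_T(\mathcal X_0)$ exactly when $\operatorname{hull}\Phi_T^{-1}(\mathcal Y)\subseteq\mathcal X_0$. The backward-time system has the graph $-G$, obtained by reversing all signs. It is thus necessary and sufficient that the backward trajectories from the set $\Sigma_{-G}$ of $\mathcal Y$ end in $\mathcal X_0$.

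We now add a disturbance to a cooperative chain under negative feedback. Let $n\ge3$, and let $G$ have positive edges $j\to j+1$ and $j+1\to j$ for $j<n$, together with a negative edge $n\to1$. Any of these couplings may vanish in a particular $F$. Here $\mathcal P$ consists of the patterns with at most one sign change, and $\Sigma_G$ consists of the points
$$(\overline x_1,\dots,\overline x_{j-1},\xi,\underline x_{j+1},\dots,\underline x_n),\qquad(\underline x_1,\dots,\underline x_{j-1},\xi,\overline x_{j+1},\dots,\overline x_n), \tag{12}$$
with $1\le j\le n$ and $\xi\in[\underline x_j,\overline x_j]$.

**Theorem 4.** *For this graph, let $F\in\mathcal F(\mathcal A_G)$ have all Jacobian entries bounded in absolute value by $L>0$. Let $w=\omega e_1$ with $\omega(t)\in[\underline\omega,\overline\omega]$. Then each of the $2n$ bounds of $\operatorname{hull}R(T;\mathcal X_0,\mathcal W)$ is attained from a point of (12), by a disturbance that takes only the values $\underline\omega,\overline\omega$ and whose switching times are at least $n/(7L)$ apart.*

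*Proof.* It suffices to maximize $\ell^\top x(T)$ for $\ell\in\operatorname{int}K$, assuming that $\partial F_2/\partial x_1$ has a positive lower bound. The general case follows by adding $\varepsilon x_1$ to $F_2$, replacing $L$ by $L+\varepsilon$, and letting $\varepsilon\to0$ and $\ell\to\pm e_i$. The initial states and the boundedly many switching times converge along a subsequence.

Allow measurable $\omega$ for the moment. A maximizer exists, because $x(T)$ is continuous in $x(0)$ and weak-$*$ continuous in $\omega$. Along a maximizer, let $\dot p=-(D_xF)^\top p$ with $p(T)=\ell$. By Lemma 3, $p(t)\in\operatorname{int}K$. As in Theorem 3, the initial state lies in $\Sigma_G$. The first variation with respect to the disturbance is $\int p_1\,\delta\omega\,dt$. Hence, almost everywhere, $\omega=\overline\omega$ where $p_1>0$ and $\omega=\underline\omega$ where $p_1<0$. It remains to separate the zeros of $p_1$.

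In reversed time,
$$p'=M(t)p-b(t)p_1e_n,$$
where $0\le b\le L$, and $M$ is tridiagonal with entries bounded by $L$ and nonnegative off the diagonal. In particular, $p_1'=M_{11}p_1+M_{12}p_2$, with $M_{12}$ bounded below by a positive constant.

Since $p\in\operatorname{int}K$, every assignment of signs to its zero entries gives a pattern with at most one sign change. At a zero of $p_1$, the entries $p_2,\dots,p_n$ are therefore nonzero and share one sign. So $p_1$ crosses zero transversally, toward that sign.

Let $0$ and $\Delta$ be consecutive zeros, after a shift of reversed time. Replacing $p$ by $-p$ if necessary, we have $p(0)\succeq0$, $p_1>0$ on $(0,\Delta)$, and $p(\Delta)\preceq0$.

Let $q'=Mq$ with $q(0)=p(0)$, and put $z=q-p$. Then $q\succeq0$ and $q\ne0$. Also $z'=Mz+bp_1e_n$ and $z(0)=0$. Thus $z\succeq0$ and $p_1\le q_1$ on $[0,\Delta]$.

Define $\psi(v)=\sum_j2^{1-j}v_j$. For $v\succeq0$,
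$$-L\psi(v)\le\psi(Mv)\le\tfrac72L\psi(v).$$
Since $p_1\le\psi(q)$, the ratio $\chi=\psi(z)/\psi(q)$ satisfies
$$\chi'\le\tfrac92L\chi+2^{1-n}L,\qquad\chi(0)=0.$$
Moreover $\chi(\Delta)\ge1$, because $p(\Delta)\preceq0$. Integration gives
$$e^{9L\Delta/2}\ge1+\tfrac92\,2^{n-1}>2^n.$$
Hence $\Delta>2n\log2/(9L)>n/(7L)$. ∎

For these systems, the search over all initial states and disturbance signals thus reduces without loss to at most $2+7LT/n$ real parameters.

## VI. Example

Consider, for $n\ge3$,
$$\dot x_1=-\alpha x_1-\tanh x_n+\omega,\qquad \dot x_i=-\alpha x_i+x_{i-1},\quad 2\le i\le n, \tag{13}$$
where $\cos\frac{\pi}{n+1}<\alpha<1$. Take $\mathcal X_0=[-a,a]^n$, with $a>0$ small enough that $\tanh a\ge\alpha a$.

First let $\omega=0$. The Jacobian depends only on $g=\operatorname{sech}^2x_n\in[0,1]$. The largest eigenvalue of its symmetric part is convex in $g$. It equals $\cos\frac{\pi}{n+1}-\alpha$ at $g=0$ and $\cos\frac{\pi}{n}-\alpha$ at $g=1$. The system is therefore contracting, and its reachable set shrinks exponentially to the origin.

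The tight embedding system (3) produces the hyperrectangle $[-b(t),b(t)]$, where
$$\dot b_1=-\alpha b_1+\tanh b_n,\qquad\dot b_i=-\alpha b_i+b_{i-1}.$$
This system is cooperative and $\dot b(0)\succeq0$, so $b$ is nondecreasing. The bound contains $\mathcal X_0$ for all time, and its ratio to the true width grows exponentially. By [1, Proposition 2], no other decomposition function does better.

By Theorem 3, the polygon (12) gives the exact interval hull at every time. Its length is $4an$, and the flow is nonexpansive. So $\lceil4an/\varepsilon\rceil$ equally spaced simulations determine every bound within $\varepsilon$, at all horizons simultaneously. Padding their interval hull by $\varepsilon$ gives a guaranteed enclosure.

With a disturbance, Theorem 4 applies with $L=1$. For any horizon $T\le n$, the exact bounds are attained from the same polygon with at most eight switches.

## VII. Discussion and Conclusion

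The two-trajectory bound for monotone systems is the first member of a sequence. For an open convex Jacobian bound of index $k$, a $(k-1)$-sphere of trajectories bounds undisturbed reachable sets at all horizons, and no lower dimension serves the whole class. Additive disturbances are handled by a reduced system of dimension $k$. For strongly connected sign patterns, the minimal family giving exact interval hulls is explicit, and only four types occur.

These results have limits. The guarantee (5) compares the enclosure with the reachable set for a larger uncertainty. For a multistable system, that set can be much larger than the original one. The constant $\kappa$ has not been optimized and may depend on $n$, and we have not analyzed the discretization of (4). The necessity statements use time-varying fields and concern whole classes, so a particular autonomous system may need fewer trajectories.

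The index also indicates how to choose a method. When it is small, true trajectories avoid the exponential conservatism that even a tight decomposition function can incur. When it is close to $n$, no fixed low-dimensional family of trajectories can do so, and a method must use further information about the vector field, as the construction of [1] does.
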